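# Optimal Convergence Rates for Cloud-Enabled Multi-Agent Optimization with Private State Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents with individual convex objectives and shared inequality constraints are coordinated by a cloud computer, whose messages must keep the agents' state trajectories differentially private. Hale and Egerstedt showed that a noisy primal-dual iteration converges in mean square to the least-norm saddle point of this problem. We determine how fast a private protocol can converge. For $\epsilon$-differential privacy with $\ell_1$ adjacency, we give a protocol whose duality gap at time $k$ is almost surely $O(\log\log k/(\epsilon k))$, and we prove that no private protocol has a better worst-case order. The best earlier last-iterate rate known to us is $k^{-1/4}$, and no algorithm using the earlier white-noise mechanism can improve on $k^{-1/2}$. For $(\epsilon,\delta)$-differential privacy with $\ell_2$ adjacency the optimal order is $k^{-1/2}$, and for $\ell_p$ adjacency the optimal exponent is $1/p$. Convergence to the least-norm saddle point is retained at the cost of an arbitrarily slowly growing factor. No differentiability is required.

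## I. Introduction

In power grids, communication networks and robot teams, many agents must minimize individual costs while respecting shared constraints. When the optimization runs on-line, its iterates are the agents' physical states, and this has two consequences. The trajectories may be sensitive, so coordination messages should reveal little about them. Accuracy must also be measured at the states the agents occupy, rather than at an average computed afterwards.

Differential privacy [2], as developed for dynamical systems in [3], addresses the first concern: trajectories within $\ell_p$ distance $B$ must generate similar message distributions. Hale and Egerstedt [1] imposed this requirement on a cloud that coordinates a convex program. They add white noise to the constraint values and derivatives, Laplace for $p=1$ and Gaussian for $p=2$, and run a Tikhonov-regularized projection method. Their main result [1, Theorem 3] gives mean-square convergence to the least-norm saddle point, together with a probability estimate that is uniform in time.

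Rates for such iterations have since been obtained in the theory of stochastic variational inequalities. Zheng, Li and So [4] proved an anytime last-iterate rate $k^{-1/5}$ for constrained problems, and Kim and Alacaoglu [5] improved it to $k^{-1/4}$. Multi-loop methods reach $k^{-1/2}$ up to logarithms, but only at the point they return [6], [7]. Other work on private optimization, including [8]–[10], defines adjacency on objectives or constraints, and its guarantees are not comparable with trajectory privacy.

In this paper we keep the problem class, the architecture and the privacy requirement of [1], and optimize over both the update law and the mechanism. The results for the duality gap at time $k$ are as follows.

| Privacy | Attained, almost surely | Lower bound for every protocol |
|---|---|---|
| $\epsilon$, $p=1$ | $O(\log\log k/k)$ | $\Omega(\log\log k/k)$ infinitely often |
| $(\epsilon,\delta)$, $p=2$ | $O(k^{-1/2})$ | $\Omega(k^{-1/2})$ |
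| $\epsilon$, $1<p<\infty$ | $O(k^{-1/p}\log^2k)$ | $\Omega(k^{-1/p})$ |
| $\epsilon$, $p=\infty$ | none | convergence is impossible |

These are not rates for variational inequalities with white noise. We show that the mechanism of [1] cannot give a rate better than $k^{-1/2}$, so the first row requires changing it. Our constants grow polynomially with the dimension. We count time steps and treat local computations as exact. These computations are heavier than gradient steps, but only $O(\log k)$ of them are needed by time $k$ for the rates in the table.

The starting point is the standard fact that an average of $b$ states has $\ell_p$ sensitivity $Bb^{-1/p}$. By time $k$, only a bounded number of such averages can have the best available precision. We therefore need a method that halves its error using a bounded number of measurements, each about as noisy as the current error, and that never visits an inaccurate state.

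We build this method from interior-point ideas. It draws on barrier-based decomposition [11], [12], proximal path-following [13], and the entropic barrier and its Gibbs measures [14], [15]. Learning an interior-point preconditioner from first-order information appears in [16]. The new ingredient is a response rule under which the agents' local geometry can be identified, and certified, from small and noisy displacements. The sharp lower bound combines a packing argument [17] with a multiscale argument in the spirit of the non-private iterated-logarithm bounds of [18], [19].

Section II formulates the problem, and Section III gives the mechanisms and the algorithm. Section IV proves the upper and lower bounds. Section V concludes.

## II. Optimization Problem Formulation

### A. Problem Overview

Agent $i\in\{1,\dots,N\}$ has state $x_i\in X_i\subset\mathbb R^{n_i}$ and objective $f_i$. Write $n=\sum_i n_i$, $X=\prod_iX_i$ and $f(x)=\sum_if_i(x_i)$. The team minimizes $f$ over $X$ subject to $g(x)\le0$, where $g:\mathbb R^n\to\mathbb R^m$. The optimal value is $f^*$. Unmarked norms are Euclidean or spectral.

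**Assumption 1.** Each $X_i$ is nonempty, compact and convex, and $f_i$ is convex and continuous on $X_i$. △

**Assumption 2.** Each component of $g$ is convex and $K$-Lipschitz. △

**Assumption 3.** Some $x^\circ\in X$ satisfies $g(x^\circ)<0$. △

These follow from Assumptions 1–4 of [1]. As recalled there, every optimal multiplier has $1$-norm at most $R_0=(f(x^\circ)-\min_Xf)/\min_l(-g_l(x^\circ))$. The cloud is given positive bounds $R\ge R_0$ and $D\ge\max_X\|x\|$. Put
$$\mathbb M=\{\mu\in\mathbb R^m_+:\|\mu\|_1\le R\},\qquad Z=X\times\mathbb M,\qquad L(x,\mu)=f(x)+\mu^Tg(x).$$
The saddle points of $L$ on $Z$ form a product of two nonempty compact convex sets. Let $z_0=(x_0,\mu_0)$ be the saddle point of least norm.

We measure the accuracy of $z=(x,\mu)\in Z$ by the duality gap
$$\Gamma(z)=\max_{\mu'\in\mathbb M}L(x,\mu')-\min_{x'\in X}L(x',\mu).$$
It is continuous, vanishes exactly at saddle points, and satisfies
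$$\Gamma(z)\ge f(x)-f^*+R\|g(x)_+\|_\infty. \tag{1}$$
Since $f(x)-f^*\ge-R_0\|g(x)_+\|_\infty$, the choice $R\ge2R_0$ gives $|f(x)-f^*|\le\Gamma(z)$ and $\|g(x)_+\|_\infty\le2\Gamma(z)/R$.

Until Section IV-B we normalize $D=K=R=1$ by dividing $x$, $\mu$, $g$ and $f$ by $D$, $R$, $KD$ and $RKD$, respectively. This divides $B$ by $D$ and $\Gamma$ by $RKD$. It preserves the least-norm saddle point, because the saddle set is a product.

### B. Communications

At step $k=1,2,\dots$ the cloud sends a message to each agent and records a multiplier $\mu(k)\in\mathbb M$. We denote all of this output by $o(k)$. It may depend on $g$, on $x(1),\dots,x(k-1)$ and on the cloud's randomness.

Agent $i$ then moves to a state $x_i(k)\in X_i$, chosen using $f_i$, $X_i$, its messages so far and its own randomness. It reports only this state to the cloud. A collection of such rules is a *protocol*, and $z(k)=(x(k),\mu(k))$.

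## III. Private Optimization

### A. Differential Privacy in Closed Loop

The agents react to the cloud, so we allow adaptive inputs, as in [20]. A *behavior* is a sequence of measurable maps $(o(1),\dots,o(k))\mapsto x(k)\in\mathbb R^n$. Two behaviors are *adjacent* if, for every output sequence, their trajectories are within $\ell_p$ distance $B$. The norm is taken over all times and coordinates.

**Definition 1.** The cloud is $(\epsilon,\delta)$-differentially private if the laws $\mathbb P,\tilde{\mathbb P}$ of its infinite output sequence under any two adjacent behaviors satisfy $\mathbb P(S)\le e^\epsilon\tilde{\mathbb P}(S)+\delta$ for all measurable $S$. When $\delta=0$ it is $\epsilon$-differentially private. ◇

Restricting to behaviors that ignore the outputs gives the definition in [1], so our protocols satisfy that definition too. Our lower bounds refer to Definition 1. For $\delta=0$ and countable message sets the two definitions coincide, as one sees by fixing a finite output sequence.

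### B. Private Optimization Problem Statement

**Problem 1.** Among protocols whose cloud satisfies Definition 1, find the fastest decay of $\Gamma(z(k))$ that can be guaranteed under Assumptions 1–3. ◇

### C. Block-Averaging Mechanisms

Divide time into rounds $j=1,2,\dots$, each made of $n+1$ blocks. Fix weights $a_j>0$. Before round $j$, the cloud chooses a noise scale $\sigma_j>0$ as a function of its earlier releases. Each block of the round has length $b_j=\lceil(a_j\sigma_j)^{-p}\rceil$ and ends with the *release*
$$\hat x=\frac1{b_j}\sum_{k\in\text{block}}x(k)+\sigma_j\zeta. \tag{2}$$
All coordinates of all the vectors $\zeta$ are independent and identically distributed.

**Theorem 1.** Suppose each $o(k)$ is a function of the releases completed before step $k$.

(a) (*Laplace mechanism.*) Let $1\le p<\infty$, let the noise density be $\frac12e^{-|w|}$, and let $a_j=(\epsilon/B)\,(2n(n+1)j^2)^{1/p-1}$. Then the cloud is $\epsilon$-differentially private.

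(b) (*Cosine mechanism.*) Let $p=2$ and $0<\delta<1$, let the noise density be $\cos^2(\pi w/2)$ on $[-1,1]$, and let $a_j=2\delta/(\pi B)$. Then the cloud is $(\epsilon,\delta)$-differentially private for every $\epsilon\ge0$.

Bounded noise, including this density, has been used for privacy before [21], [22].

*Proof:* By the monotone class theorem it suffices to compare the laws of finitely many releases. Fix two adjacent behaviors and the values of these releases. The values determine the blocks, the scales and the outputs, and hence two trajectories whose difference $e$ has $\|e\|_p\le B$. In a block of round $j$, write the difference of the two averages as $\sigma_jv$. Jensen's inequality gives
$$\|v\|_p\le\sigma_j^{-1}b_j^{-1/p}\|e|_{\text{block}}\|_p\le a_j\|e|_{\text{block}}\|_p .$$

(a) The ratio of the joint densities is at most $\exp(\sum\|v\|_1)$, with the sum taken over blocks. For $p=1$ this sum is at most $\epsilon$. For $p>1$ with conjugate exponent $q$, Hölder's inequality bounds it by $B\big(n(n+1)\sum_ja_j^q\big)^{1/q}\le\epsilon$.

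(b) The square root $\phi$ of the density has $\int(\phi')^2=\pi^2/4$. The Hellinger affinity for a shift $c$ therefore satisfies $\int\phi(w)\phi(w-c)\,dw\ge1-\pi^2c^2/8$. Since $\sum\|v\|_2^2\le4\delta^2/\pi^2$, the product of the conditional affinities is at least $1-\delta^2/2$ along every release sequence.

The geometric mean of two conditional densities, divided by their affinity, is again a conditional density. Integrating the product of these shows that the joint laws have affinity $\rho\ge1-\delta^2/2$. Their total variation distance is at most $\sqrt{1-\rho^2}\le\delta$. ■

Each agent could compute its own coordinates of (2) and report only those. The guarantee then also holds against a curious cloud that follows the protocol, whereas the cloud in [1] must be trusted with the exact states.

### D. The Agents' Response

For a temperature $\tau>0$ and a price $y\in\mathbb R^n$, consider the probability measure on $X$ with density proportional to $\exp(-(f(x)+y^Tx)/\tau)$. The reference measure is Lebesgue measure on the affine hull of $X$, or a point mass if $X$ is a point. Let $\bar x_\tau(y)$ be its mean and $\Sigma_\tau(y)\preceq I$ its covariance, and put
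$$U_\tau(y)=\bar x_\tau(y)-\tau y,\qquad W_\tau(y)=(\Sigma_\tau(y)+\tau^2I)^{1/2}.$$
The Jacobian of $U_\tau$ is $-W_\tau^2/\tau$. Thus $-U_\tau$ is the gradient of a smooth strongly convex function, and $U_\tau$ is a bijection of $\mathbb R^n$. The measure is a product over agents, so agent $i$ can compute the $i$th block of each of these objects from its own data.

A message to agent $i$ is a triple $(\tau,u_i,y_i)$, where $u$ is a reference point. Let $y^*=U_\tau^{-1}(u)$, and evaluate $\bar x$, $\Sigma$ and $W$ at $(\tau,y^*)$. Agent $i$ moves to
$$x_i=\bar x_i-c_i(W_i-\tau I)(y_i-y_i^*),\qquad c_i=\min\Big\{1,\frac{\tau}{\|W_i(y_i-y_i^*)\|}\Big\}, \tag{3}$$
with $c_i=1$ if $y_i=y_i^*$. This is a preconditioned step against the difference between the posted price and the price that supports $u$.

The matrices $W_i-\tau I$ and $\Sigma_i^{1/2}$ commute, and $0\preceq W_i-\tau I\preceq\Sigma_i^{1/2}$. Hence
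$$x_i=\bar x_i+\Sigma_i^{1/2}v_i\quad\text{with}\quad\|v_i\|\le c_i\|y_i-y_i^*\|\le1. \tag{4}$$
Lemma 2(a) below, applied to agent $i$ alone, shows that $x_i\in X_i$.

The *displacement* $d=u+\tau y-x$ has blocks $d_i=(c_iW_i+(1-c_i)\tau I)(y_i-y_i^*)$. Therefore $\|d_i\|\ge\min\{\tau,\|W_i(y_i-y_i^*)\|\}$, and
$$\min\{\|d\|,\|W(y-y^*)\|\}<\tau\quad\Longrightarrow\quad\text{every }c_i=1\ \text{ and }\ d=W(y-y^*). \tag{5}$$

### E. Optimizing with Noisy Averages

Let $\eta\in(0,1/20]$ be a small absolute constant, fixed in Lemma 3. Choose a sequence with $\nu_0\ge\sqrt{n+1}/\eta^2$ and $0\le\nu_{t+1}-\nu_t\le\frac12$, and set
$$\tau_0=\eta^{-2},\qquad\tau_{t+1}=\frac{\tau_t}{1+1/\nu_t},\qquad\alpha_t=\min\{1,\eta^2\nu_t\tau_t\}.$$
We have $\nu_t\tau_t-\nu_{t+1}\tau_{t+1}\in[\tau_{t+1}/2,\tau_{t+1}]$ and $\sum_t1/\nu_t=\infty$. Hence $\tau_t\to0$, $\alpha_t\to0$, and
$$0\le\alpha_t-\alpha_{t+1}\le\eta^2\tau_t,\qquad\alpha_{t+1}<\alpha_t\ \Longrightarrow\ \tau_t\le1. \tag{6}$$

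As in [1], a vanishing regularizer selects the least-norm point. Define
$$H_\alpha(v,\mu)=\mu^Tg(v)+\alpha\|v\|-\tfrac\alpha2\|\mu\|^2\quad\text{on }\mathbb R^n\times\mathbb M .$$
Also choose nondecreasing noise thresholds $h_j\ge1$. The cloud stores a *configuration* $(t,u,\mu,y,P)$, in which $t$ is called the level and the invertible matrix $P$ estimates $W$.

**Algorithm 1.** The initial configuration has $t=0$, $P=\tau_0I$ and $y=-u/\tau_0$, where $(u,\mu)$ is the saddle point of $H_{\alpha_0}(v,\mu')+\|v\|^2/(2\tau_0)$. In round $j$, put $\tau=\tau_t$ and $\sigma_j=\eta^2\tau/(nh_j)$, keep $\mu(k)=\mu$, and proceed as follows.

1. *Measure.* Let $y^0=y$ and $y^l=y+\eta\tau P^{-1}e_l$ for $l=1,\dots,n$, where $e_l$ is the $l$th basis vector. Throughout block $l$, send $(\tau,u_i,y_i^l)$ to agent $i$, who responds by (3). From the release $\hat x^l$ form $\hat d^l=u+\tau y^l-\hat x^l$.

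2. *Test.* Let $A$ have columns $(\hat d^l-\hat d^0)/(\eta\tau)$, $l=1,\dots,n$. The round *passes* if $\|\hat d^0\|\le\eta\tau$ and all singular values of $A$ lie in $[\frac12,2]$. Otherwise, reset to the initial configuration and go to round $j+1$.

3. *Update.* Put $P_+=AP$ and $\hat y=y-P_+^{-1}\hat d^0$. Let $(u_+,\mu_+)$ be the saddle point of
$$H_{\alpha_{t+1}}(v,\mu')-\hat y^Tv+\tfrac\tau2\|P_+^{-T}(v-u)\|^2,$$
and put $y_+=\hat y-\tau P_+^{-1}P_+^{-T}(u_+-u)$. Start round $j+1$ from $(t+1,u_+,\mu_+,y_+,P_+)$. ◇

Both saddle problems are strongly convex and strongly concave, so they have unique solutions. Their optimality conditions show that, whatever the noise, every configuration satisfies
$$H_{\alpha_t}(v,\mu)-H_{\alpha_t}(u,\mu')\ge y^T(v-u)\qquad(v\in\mathbb R^n,\ \mu'\in\mathbb M). \tag{7}$$
Since $H_\alpha$ is $2$-Lipschitz in $v$, it follows that $\|y\|\le2$.

## IV. Convergence of Private Optimization

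### A. Main Convergence Result

In the lemmas, constants in $O(\cdot)$ are absolute and do not depend on $\eta$. We write $\operatorname{sd}$ for standard deviation and use two published facts.

- **(F1)** A centered real log-concave variable satisfies $|\mathbb E\xi^3|\le2\operatorname{sd}(\xi)^3$ [14, Lemma 2]. A symmetric trilinear form on a Euclidean space attains its norm on the diagonal [23, Appendix 1]. Hence centered linear functionals of a log-concave vector satisfy $|\mathbb E\xi_1\xi_2\xi_3|\le2\prod_i\operatorname{sd}(\xi_i)$.
- **(F2)** If a random vector in $\mathbb R^d$ has density proportional to $e^{-\varphi}$ with $\varphi$ convex, then $\operatorname{Var}\varphi\le d$ and $\mathbb E\varphi\le\inf\varphi+d$ [24, Theorem 2.3 and Corollary 4.5].

The first lemma is the usual self-concordance calculation in probabilistic form.

**Lemma 1.** Let $\xi,\omega$ be linear functionals of a log-concave vector, and let $r=\operatorname{sd}(\xi)$. A subscript $\gamma$ refers to the law tilted by $e^{\gamma\xi}$.

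(a) The supremum of $\xi$ over the support is at least $\mathbb E\xi+r$.

(b) If $r\le\frac12$ and $\mathbb Ee^\xi<\infty$, then
$$\operatorname{sd}_1(\omega)=(1+O(r))\operatorname{sd}(\omega),\qquad\mathbb E_1\omega=\mathbb E\omega+\operatorname{Cov}(\xi,\omega)+O(r^2)\operatorname{sd}(\omega).$$

*Proof:* The tilted laws are log-concave. Differentiation in $\gamma$ turns means into covariances with $\xi$, and covariances into third central moments. By (F1),
$$\Big|\frac d{d\gamma}\operatorname{sd}_\gamma(\omega)^2\Big|\le2\operatorname{sd}_\gamma(\xi)\operatorname{sd}_\gamma(\omega)^2,\qquad\Big|\frac{d^2}{d\gamma^2}\mathbb E_\gamma\omega\Big|\le2\operatorname{sd}_\gamma(\xi)^2\operatorname{sd}_\gamma(\omega).$$
Taking $\omega=\xi$ gives $\operatorname{sd}_\gamma(\xi)\ge r/(1+\gamma r)$, and also $\operatorname{sd}_\gamma(\xi)\le r/(1-\gamma r)$ when $\gamma r<1$.

For (a) we may assume that $\xi$ is bounded above. Then every tilt with $\gamma\ge0$ exists, and $\sup\xi\ge\mathbb E\xi+\int_0^\infty r^2(1+\gamma r)^{-2}d\gamma=\mathbb E\xi+r$. For (b), integrate the two displayed bounds over $[0,1]$, where $\operatorname{sd}_\gamma(\xi)\le2r$. ■

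**Lemma 2.** Let $V(y)=\min_{x\in X}(f(x)+y^Tx)$, and evaluate $\bar x,\Sigma,W$ at $(\tau,y)$.

(a) If $x=\bar x+\Sigma^{1/2}v$ with $\|v\|\le1$, then $x\in X$ and $f(x)+y^Tx\le V(y)+2(n+1)\tau$.

(b) Suppose $\|y\|\le3$, $\|W(y'-y)\|\le4\eta\tau$ and $1\le\tau/\tau'\le1+\eta^2/\sqrt{n+1}$. Then $\|W_{\tau'}(y')w\|=(1+O(\eta))\|Ww\|$ for all $w$, and
$$W^{-1}\big(U_{\tau'}(y')-U_\tau(y)\big)=-W(y'-y)/\tau+O(\eta^2).$$

*Proof:* Let $(\mathsf x,\mathsf s)$ be distributed on $\{(x,s):x\in X,\ s\ge f(x)\}$ with density proportional to $e^{-\Lambda/\tau}$, where $\Lambda=\mathsf s+y^T\mathsf x$. This law is log-concave in dimension at most $n+1$, and $\mathsf x$ has mean $\bar x$ and covariance $\Sigma$. By (F2),
$$\mathbb E\Lambda\le V(y)+(n+1)\tau,\qquad\operatorname{sd}(\Lambda)\le\sqrt{n+1}\,\tau .$$

(a) For any $w$, Lemma 1(a) applied to $w^T\mathsf x-\Lambda$ gives
$$\max_{x'\in X}\big(w^Tx'-f(x')-y^Tx'\big)\ge w^T\bar x-\mathbb E\Lambda+\|\Sigma^{1/2}w\|-\operatorname{sd}(\Lambda)\ge w^Tx-V(y)-2(n+1)\tau .$$
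The function $f+y^T(\cdot)$, extended by $+\infty$ outside $X$, equals its biconjugate. Both claims follow.

(b) Put $\kappa=\tau/\tau'-1$. The law for $(\tau',y')$ is the tilt by
$$\xi=-\kappa\Lambda/\tau-(y'-y)^T\mathsf x/\tau'.$$
Here $\operatorname{sd}(\xi)=O(\eta)$, it is at most $\frac12$, and $\xi$ differs from $-(y'-y)^T\mathsf x/\tau$ by a functional of standard deviation $O(\eta^2)$. Apply Lemma 1(b) to $\omega=w^T\mathsf x$. Since $\|Ww\|^2=\operatorname{sd}(\omega)^2+\tau^2\|w\|^2$, the first claim follows. We also obtain
$$w^T(\bar x_{\tau'}(y')-\bar x)=-w^T\Sigma(y'-y)/\tau+O(\eta^2)\|Ww\| .$$
Finally $\|y'\|\le4$, so $\tau'y'-\tau y=\tau(y'-y)+O(\eta^2\tau)$. Subtracting and using $\|W^{-1}\|\le1/\tau$ proves the second claim. ■

Call round $j$ *clean* if all $n(n+1)$ coordinates of its vectors $\zeta$ are at most $h_j$ in absolute value. Each release in a clean round has error at most $\eta^2\tau/\sqrt n$.

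For a configuration, let $\tau=\tau_t$, $y^*=U_\tau^{-1}(u)$ and $W=W_\tau(y^*)$. Call the configuration *centered* if $\|W(y-y^*)\|\le\eta\tau/2$ and the singular values of $WP^{-1}$ lie in $[\frac34,\frac32]$. Put $\psi(z)=\|x\|+\frac12\|\mu\|^2$.

**Lemma 3.** If $\eta$ is a sufficiently small absolute constant, the following hold.

(a) The initial configuration is centered. A clean round that starts from a centered configuration passes.

(b) In any clean round that passes, every iterate $z=(x,\mu)$ satisfies
$$L(x,\mu')-L(x',\mu)+\alpha_t(\psi(z)-\psi(z'))\le O(n\tau_t)\quad\text{for all }z'=(x',\mu')\in Z. \tag{8}$$

(c) Any clean round that passes ends in a centered configuration.

Parts (b) and (c) do not assume a centered start. This lets the algorithm recover from large noise.

*Proof:* Let $d^l$ be the true displacement in block $l$. If the round is clean and $d^l=W(y^l-y^*)$ for every $l$, then
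$$A=WP^{-1}+E,\qquad\|E\|\le2\eta, \tag{9}$$
because each column of $E$ has norm at most $2\eta/\sqrt n$.

(a) Initially $\tau_0(y-y^*)=-\bar x$, with $\|\bar x\|\le1$, and $\tau_0I\preceq W\preceq\frac32\tau_0I$. Hence $\|W(y-y^*)\|\le\frac32\le\eta\tau_0/2$, and the configuration is centered.

From a centered configuration, $\|W(y^l-y^*)\|\le2\eta\tau$ for all $l$, so (5) and (9) apply. Then $\|\hat d^0\|\le(\eta/2+\eta^2)\tau$, and the singular values of $A$ lie in $[\frac34-2\eta,\frac32+2\eta]$. The round passes.

(b) Passing gives $\|\hat d^l\|\le3\eta\tau$, and hence $\|d^l\|\le4\eta\tau$. By (5), $d^l=W(y^l-y^*)$ for every $l$. In particular $\|y^l-y^*\|\le4\eta$ and $\|y^*\|\le3$.

Let $x$ be a state occupied during the round. By (3) and (4), $x=\bar x+\Sigma^{1/2}v$ with $\|v\|\le1$, and $\|x-\bar x\|\le\tau$. Since $\bar x-u=\tau y^*$, we get $\|x-u\|\le4\tau$.

Put $\tilde x=\bar x_\tau(y)$. Apply Lemma 2(a) to $x$ at price $y^*$ and to $\tilde x$ at price $y$. Together with $V(y^*)\le f(\tilde x)+(y^*)^T\tilde x$, this gives
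$$f(x)+y^Tx-V(y)\le4(n+1)\tau+(y-y^*)^T(x-\tilde x).$$
Write $x-\tilde x=(x-u-\tau y)+(U_\tau(y^*)-U_\tau(y))$. The first part has norm at most $6\tau$. By Lemma 2(b), the second part is $W$ times a vector of norm $O(\eta)$. The right side above is therefore $O(n\tau)$.

By (7) and the Lipschitz bound on $H_{\alpha_t}$,
$$f(x)+H_{\alpha_t}(x,\mu')-f(x')-H_{\alpha_t}(x',\mu)\le f(x)+y^Tx-V(y)+4\|x-u\|=O(n\tau).$$
Expanding the left side gives (8).

(c) As shown in (b), relation (9) holds. Since $\|A^{-1}\|\le2$,
$$WP_+^{-1}=I-EA^{-1}=I+O(\eta),\qquad W(\hat y-y^*)=d^0-WP_+^{-1}\hat d^0=O(\eta^2\tau). \tag{10}$$

We first bound the step $s=P_+^{-T}(u_+-u)$. Note that $y-y_+=P_+^{-1}(\hat d^0+\tau s)$. Add (7) for the old configuration, tested at $(u_+,\mu_+)$, to (7) for the new one, tested at $(u,\mu)$. The result is
$$(\hat d^0+\tau s)^Ts\le(\alpha_t-\alpha_{t+1})\big(\|u_+-u\|+\tfrac12\big).$$
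If the right side is nonzero, then $\tau\le1$ by (6). In that case $\|W\|\le\sqrt2$ and, by (10), $\|P_+\|\le2$. In all cases
$$\|s\|^2\le\eta\|s\|+\eta^2\big(2\|s\|+\tfrac12\big),$$
which forces $\|s\|\le2\eta$.

By (10),
$$W(y_+-y^*)=-\tau s+O(\eta^2\tau),\qquad W^{-1}(u_+-u)=(P_+W^{-1})^Ts=s+O(\eta^2).$$
The first vector has norm at most $3\eta\tau$. With $\tau_+=\tau_{t+1}$, Lemma 2(b) gives $W^{-1}(U_{\tau_+}(y_+)-u)=s+O(\eta^2)$. Therefore
$$\|W^{-1}(U_{\tau_+}(y_+)-u_+)\|=O(\eta^2). \tag{11}$$

Let $y_+^*=U_{\tau_+}^{-1}(u_+)$, $w=y_+^*-y_+$ and $\rho=\|Ww\|/\tau$. If $\rho>0$, Lemma 2(b) applies at $y_++\gamma w$ for $0\le\gamma\le\min\{1,\eta/\rho\}$. The formula for the Jacobian of $U_{\tau_+}$ then gives
$$w^T(U_{\tau_+}(y_+)-u_+)=\frac1{\tau_+}\int_0^1\|W_{\tau_+}(y_++\gamma w)w\|^2d\gamma\ge\tfrac12\rho\tau\min\{\rho,\eta\}.$$
By (11), the left side is at most $\rho\tau\,O(\eta^2)$. For small $\eta$ this forces $\rho=O(\eta^2)$.

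Lemma 2(b) now applies at $y_+^*$. With $W_+=W_{\tau_+}(y_+^*)$, it gives $\|W_+(y_+-y_+^*)\|=O(\eta^2\tau_+)$. Combined with (10), it shows that the singular values of $W_+P_+^{-1}$ are $1+O(\eta)$. For small $\eta$ the new configuration is centered. ■

We now fix $\eta$ and write $C$ for absolute constants. Define
$$\lambda_j=\frac{nh_j}{\eta^2a_j},\qquad\beta_j=n(n+1)\,\mathbb P(|\zeta_1|>h_j),$$
$$T_J=(n+1)\sum_{j=1}^J\big\lceil(\lambda_j/\tau_{j-1})^p\big\rceil,\qquad J_k=\lceil2+4\nu_k\log k\rceil .$$
The sequence $\lambda_j$ is nondecreasing, and round $j$ at level $t$ has block length $\lceil(\lambda_j/\tau_t)^p\rceil$.

**Theorem 2.** Let Assumptions 1–3 hold, and run Algorithm 1 with either mechanism of Theorem 1. The protocol has the privacy stated there. For each integer $J\ge0$, with probability at least $1-\sum_{j>J}\beta_j$,
$$\Gamma(z(k))\le C(n+\nu_k)\Big[\lambda_{J+J_k}\Big(\frac{n\nu_k}k\Big)^{1/p}+\Big(\frac{n\nu_k}k\Big)^2\Big] \tag{12}$$
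simultaneously for all $k\ge2T_{J+1}$, and for all $k\ge1$ if $J=0$.

If $\sum_j\beta_j<\infty$ and $\nu_t\to\infty$, then $z(k)\to z_0$ almost surely and in mean square.

*Proof:* The outputs are functions of earlier releases, so Theorem 1 applies.

With the stated probability, all rounds after round $J$ are clean. Round $J+1$ either passes or causes a reset, and by Lemma 3 it ends in a centered configuration in both cases. By induction, every later round passes. If $J=0$, the first round passes too.

Let $j_0\le J+1$ be the last round that causes a reset, with $j_0=0$ if there is none. The level in round $j$ is always at most $j-1$, so round $J+1$ ends by time $T_{J+1}$.

Take $k$ as in the statement. It lies in a clean passing round $j$ of level $t=j-j_0-1\le k$, and at least $k/2$ steps have elapsed since round $j_0$ ended. Since $\tau_i\ge\tau_t(1+1/\nu_t)^{t-i}$ for $i\le t$, summing the block lengths gives
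$$k/2\le(n+1)\big[t+1+(1+\nu_k)(\lambda_j/\tau_t)^p\big]. \tag{13}$$

We also have $\tau_t\le\tau_0e^{-t/(2\nu_k)}$. If $t+1\ge k/(4(n+1))$ or $t\ge4\nu_k\log k$, this gives $\tau_t\le C(n\nu_k/k)^2$. Otherwise $j\le J+J_k$, and (13) gives $\tau_t\le C\lambda_{J+J_k}(n\nu_k/k)^{1/p}$.

Since $0\le\psi\le\frac32$ on $Z$, inequality (8) implies
$$\Gamma(z(k))\le Cn\tau_t+\tfrac32\alpha_t\le C(n+\nu_k)\tau_t .$$
This proves (12).

If $\sum_j\beta_j<\infty$, then almost surely only finitely many rounds are not clean. Hence $t\to\infty$ and $\Gamma(z(k))\to0$, so every cluster point of $z(k)$ is a saddle point. Taking $z'=z_0$ in (8) gives, for large $k$,
$$\psi(z(k))\le\psi(z_0)+Cn\tau_t/\alpha_t\le\psi(z_0)+Cn/\nu_t .$$
Because the saddle set is a product of convex sets, $z_0$ is the unique minimizer of $\psi$ on it. Thus $\nu_t\to\infty$ implies $z(k)\to z_0$ almost surely. Compactness of $Z$ then gives convergence in mean square. ■

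### B. Convergence Rate Estimates

We return to the original units. In this subsection, constants in $O(\cdot)$ may depend on the problem and the design parameters.

**Corollary 1.** Take $\nu_t\equiv\sqrt{n+1}/\eta^2$ and $\beta\in(0,1)$.

(a) For the Laplace mechanism with $p=1$ and $h_j=\log(2n(n+1)j^2/\beta)$, with probability at least $1-\beta$,
$$\Gamma(z(k))\le CRK\Big[\frac{n^{7/2}B}{\epsilon k}\log\frac{2n\log(k+2)}\beta+\frac{n^4D}{k^2}\Big]\quad\text{for all }k\ge1 .$$
Moreover, almost surely,
$$\limsup_{k\to\infty}\frac{k\,\Gamma(z(k))}{\log\log k}\le Cn^{7/2}RK\,\frac B\epsilon. \tag{14}$$

(b) For the cosine mechanism with $h_j=1$, with probability one,
$$\Gamma(z(k))\le CRK\Big[\frac{n^{11/4}B}{\delta\sqrt k}+\frac{n^4D}{k^2}\Big]\quad\text{for all }k\ge1 .$$

(c) For the Laplace mechanism with $1<p<\infty$ and $h_j$ as in (a), $\Gamma(z(k))=O(k^{-1/p}\log^2k)$ almost surely.

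(d) For the Laplace mechanism with $p=1$ and $h_j=j$, $\big(\mathbb E\,\Gamma(z(k))^2\big)^{1/2}=O(\log k/k)$.

Given any $\omega_k\to\infty$, one can instead choose $\nu_t$ so that $z(k)\to z_0$ almost surely and in mean square, while the almost sure rates in (a)–(c) worsen by at most a factor $O(\omega_k)$.

*Proof:* For constant $\nu$ we have $n+\nu\le Cn$ and $n\nu\le Cn^{3/2}$. In (a) and (c), $\beta_j=\beta/(2j^2)$, and in (b), $\beta_j=0$. The bounds for all $k$ are (12) with $J=0$. The asymptotic bounds follow because (12) holds almost surely for some finite $J$, and $J_k=O(\log k)$.

For (d), take $J=\lceil2\log k\rceil$. Then $\sum_{j>J}\beta_j=O(k^{-2})$, and $T_{J+1}=O(k^{2/\nu}\log^2k)\le k/2$ for large $k$. Use (12) together with the boundedness of $\Gamma$ on $Z$.

For a growing sequence $\nu_t$, the right side of (12) increases by a factor $O(\nu_k^3)$ in cases (a)–(c). Choose $\nu_t\to\infty$ slowly enough that $\nu_k^3=O(\omega_k)$. ■

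### C. The Trade-off Between Privacy and Convergence

We now show that these rates are optimal in the sense of the table in Section I. For $\theta\in[0,1]$, consider a fixed private demand and a supplier who must cover it:
$$X_1=\{\theta\},\quad f_1=0,\qquad X_2=[0,2],\quad f_2(x_2)=x_2,\qquad g(x)=x_1-x_2. \tag{15}$$
These linear programs satisfy Assumptions 1–4 of [1], and $R=2$ is admissible for all of them. By (1), $\Gamma(z)\ge|x_2-\theta|$. Let $\mathbb P_\theta$ refer to instance $\theta$, and let $\mathbb P$ refer to $\theta$ drawn uniformly from $[0,1]$.

**Theorem 3.** Run any protocol on (15).

(a) If $p=1$ and the cloud is $\epsilon$-differentially private, then $\mathbb P$-almost surely
$$\limsup_{k\to\infty}\frac{k\,\Gamma(z(k))}{\log\log k}\ge\frac B{4\epsilon}.$$

(b) If $1\le p\le\infty$ and the cloud is $(\epsilon,\delta)$-differentially private, then for all $k\ge1$ and $r>0$,
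$$\mathbb P\big(\Gamma(z(k))\le r\big)\le\delta+2e^\epsilon r\,\lceil k^{1/p}/B\rceil .$$

(c) Suppose, as in [1], that the outputs depend on the states only through $g(x(k))$ and its Jacobian, perturbed at each step by independent Laplace or Gaussian noise. Let $s^2$ be the variance of the noise on $g$. For every $k\ge s^2$, some $\theta$ has $\mathbb P_\theta\big(\Gamma(z(k))\ge s/\sqrt{8k}\big)\ge\frac14$.

*Proof:* Condition on the randomness of agent 2, so that $x_2(k)$ is a function of the first $k$ outputs. Changing the first $k$ states of agent 1 from $\theta$ to $\theta'$ changes the behavior by $k^{1/p}|\theta-\theta'|$. By causality, later states do not affect the first $k$ outputs.

(a) Interpolating between the two behaviors gives, for every event $S$ determined by the first $k$ outputs,
$$\mathbb P_{\theta'}(S)\ge e^{-\epsilon\lceil k|\theta-\theta'|/B\rceil}\,\mathbb P_\theta(S). \tag{16}$$
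Put $k_j=8^j$, $r_j=B\log j/(4\epsilon k_j)$ and $I_j=[x_2(k_j)-2r_j,\ x_2(k_j)+2r_j)$. Fix $J$ so large that $7r_{j+1}\le r_j$ for all $j\ge J$. For $j\ge J$, let $F_j$ be the event that
$$I_l\cup(I_l+4r_l)\subset I_{l-1}\cap[0,1]\quad\text{for all }J<l\le j .$$
This event is determined by the first $k_j$ outputs. Put $\pi_j=\mathbb P(F_j,\ \theta\in I_j)$.

Let $j>J$. On $F_j$, the intervals $I_j$ and $I_j+4r_j$ are disjoint subsets of $I_{j-1}\cap[0,1]$. A change of variable and (16) give
$$\pi_{j-1}\ge\pi_j+\int_0^{1-4r_j}\mathbb P_{\theta+4r_j}(F_j,\ \theta\in I_j)\,d\theta\ge\Big(1+\frac{e^{-\epsilon}}j\Big)\pi_j .$$
The harmonic series diverges, so $\pi_j\to0$.

Now suppose that $\theta\in[r_J,1-r_J]$ and $|x_2(k_j)-\theta|\le r_j$ for all $j\ge J$. Then for every $l>J$,
$$I_l\cup(I_l+4r_l)\subset[\theta-3r_l,\ \theta+7r_l)\subset I_{l-1}\cap[0,1].$$
So $F_j$ occurs and $\theta\in I_j$ for every $j\ge J$, an event of probability zero. Taking the union over $J$ shows that, almost surely, $|x_2(k_j)-\theta|>r_j$ infinitely often. Since $\log\log k_j=\log j+O(1)$, part (a) follows.

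(b) Partition $[0,1]$ into $\lceil k^{1/p}/B\rceil$ equal cells. Let $c$ be any function of the first $k$ outputs. If $\theta$ lies in the cell with left endpoint $\bar\theta$, then
$$\mathbb P_\theta(|c-\theta|\le r)\le\delta+e^\epsilon\,\mathbb P_{\bar\theta}(|c-\theta|\le r).$$
The last probability integrates to at most $2r$ over the cell. Sum over the cells and take $c=x_2(k)$.

(c) The Jacobian is constant, and $x_2$ is determined by the outputs. Hence $x_2(k)$ is a randomized function of at most $k$ independent noisy observations of $\theta$. For either noise law, a shift $\Delta$ has Kullback–Leibler divergence at most $\Delta^2/s^2$.

Take $\Delta=s/\sqrt{2k}$. By Pinsker's inequality, the laws of $x_2(k)$ for $\theta=0$ and $\theta=\Delta$ are within total variation $\frac12$. For one of these two values, $|x_2(k)-\theta|\ge\Delta/2$ with probability at least $\frac14$. ■

On the family (15), part (a) matches (14) up to an absolute constant. The optimal almost sure error is therefore of order $(B/\epsilon)\log\log k/k$, including the iterated logarithm and the dependence on $B/\epsilon$.

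Part (b) shows that the order $k^{-1/2}$ in Corollary 1(b) and the exponents in Corollary 1(c) and (d) are optimal. For $p=\infty$ it shows that $\Gamma(z(k))\to0$ has probability at most $\delta$. Part (c) shows that no update law can reach the optimal $\ell_1$ rate with the mechanism of [1].

## V. Conclusion

We determined the optimal almost sure convergence order, as a function of time, for cloud-coordinated convex programs under both forms of trajectory privacy studied in [1]. We also found the optimal exponent for every $\ell_p$ adjacency. The upper bounds come from following a central path using private block averages of the agents' states, and the lower bounds apply to all protocols.

Three questions remain open: the best dependence on the dimension, whether the logarithm in Corollary 1(d) can be removed, and whether least-norm selection requires the slowly growing factor.
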